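# Whole Sequence Convergence of Correntropy Weights in Fixed-Bandwidth Sparse Subspace Learning, Without Boundedness or Nondegeneracy

Claude

*Autonomous unpublished manuscript*

***Abstract*— The GLoRSS method selects features by alternately updating a transformation matrix, a coefficient matrix and a vector of correntropy weights that marks the outliers. Its iterates are known to converge when they have a finite limit point satisfying a full-rank condition. For a fixed kernel bandwidth, we prove that the weights converge on every well-defined run, with extrapolation and with no boundedness, limit point or rank assumption. The sparsity penalty may be any nonnegative convex semialgebraic function that is continuous on its closed domain. The proof uses Ax's theorem on the transcendence of exponentials in place of a Kurdyka–Łojasiewicz inequality. In the same setting, we show that the full-rank condition can be deleted from the earlier theorem. For the original ℓ₂,₁ penalty with a positive parameter, that condition is never met. In this case the transformation matrices and the weights converge, while the coefficient matrices either vanish eventually or tend to infinity. An example shows that the reconstruction itself can diverge.**

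***Index Terms*— Feature selection, maximum correntropy criterion (MCC), half-quadratic optimization, whole sequence convergence, unbounded iterates.**

## I. Introduction

HIGH-dimensional data usually contain both redundant features and corrupted samples. A robust feature selection method must therefore decide which features to keep and which samples to distrust. When the method is iterative, these decisions should settle as the iteration proceeds.

The maximum correntropy criterion (MCC) [3] gives each sample a weight that decays exponentially with its squared reconstruction error. Zhou *et al.* [1] combined MCC with the sparse subspace learning model GLoSS [2]. Their algorithm, GLoRSS, uses the half-quadratic technique [4] and an accelerated block coordinate update [5] to generate a transformation matrix $W^k$, a coefficient matrix $H^k$ and a weight variable $\mathbf y^k$. Features are ranked using $W^k$. Outliers are detected from the reconstruction errors, or equivalently from $\mathbf y^k$.

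The main theorem of [1], Theorem 2, states that $\{(W^k,H^k)\}$ converges if it has a finite limit point $(\bar W,\bar H)$ with $\bar X\bar W$ of full rank, where $\bar X$ is the reweighted data matrix. The proof is written for a fixed bandwidth and no extrapolation. It gives no information about runs on which $H^k$ tends to infinity. We show that, for a positive sparsity parameter, every run that does not collapse to zero is of this kind.

We keep the bandwidth fixed and allow extrapolation. Under the standing conditions of Section III, our contributions are the following.

1) The weights converge on every run, with no bound on $W^k$ or $H^k$ and no lower bound on the weights. The number of their fluctuations of a given size is bounded uniformly over runs with bounded initial objective. This is the main result.
2) A finite limit point alone implies convergence of the whole sequence to a critical point.
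3) For the penalty of [1] with $\beta>0$, the pair $(W^k,\mathbf y^k)$ converges, and $H^k$ either vanishes eventually or tends to infinity. The product $W^kH^k$ can also diverge.

Section II discusses earlier work, and Section III recalls the model and the algorithm. Section IV states the theorems, Section V gives the example, and Section VI concludes. The theorems are proved in the appendices. Table I collects the notation.

**TABLE I. Notation**

| Notation | Description |
|---|---|
| $n,\ d,\ K$ | Numbers of samples and features, subspace dimension |
| $\Vert A\Vert_2,\ \Vert A\Vert_F$ | Spectral and Frobenius norms |
| $\Vert W\Vert_{2,1}$ | Sum of the Euclidean norms of the rows |
| $A^\dagger$ | Moore–Penrose pseudo-inverse |
| $\iota_{\mathcal X}$ | Function equal to $0$ on $\mathcal X$ and $+\infty$ elsewhere |
| $\mathbf a=-\mathbf y$ | Vector of correntropy weights |

## II. Related Works

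Whole sequence convergence of nonconvex block methods is usually derived from the Kurdyka–Łojasiewicz (KL) inequality. Attouch *et al.* [6] treated proximal alternating minimization, Xu and Yin [5] multiconvex problems with extrapolation, and Hien *et al.* [7] inertial majorization-minimization. These results need a finite limit point to conclude convergence, together with a decrease of the objective that controls the step in each block. The least-squares step of GLoSS and GLoRSS gives no such control in general, which led to the rank conditions in [1], [2].

Cohen and Leplat [8] observed that a scale-invariant factorization model with an unpenalized factor is ill-posed. Theorem 3 below uses a differential form of their scaling argument.

More is known in continuous time. Kurdyka *et al.* [9] proved Thom's gradient conjecture using asymptotic critical values, for which the gradient is measured against the distance to a fixed point. Ding [10] recently proved non-oscillation of convergent analytic gradient trajectories, and Do *et al.* [11] proved it for possibly unbounded trajectories of definable $C^1$ potentials. The latter result implies that bounded definable quantities converge along exact gradient flows. It does not cover a discrete, nonsmooth block method with extrapolation.

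We borrow the distance-weighted notion of stationarity from [9], but need a bound that is uniform in the reference point. We also use Ax's theorem [12] through a dimension count, a standard device in the study of exponential equations (see, e.g., [13]). We are not aware of an earlier convergence theorem for the GLoRSS weights that allows unbounded iterates.

## III. Robust Sparse Subspace Learning Based on MCC

### A. The Model

Let $X\in\mathbb R^{n\times d}$ be a nonzero data matrix and $\sigma>0$ a fixed bandwidth. Put $\tilde X=X/\sqrt{2\sigma^2}$, with rows $\tilde{\mathbf p}_i^\top$. Let $M=\mu X^\top LX\succeq0$, where $L$ is the graph Laplacian and $\mu\ge0$. For $W\in\mathbb R^{d\times K}$ and $H\in\mathbb R^{K\times d}$, define

$$e_i(W,H)=\|\tilde{\mathbf p}_i^\top(WH-I)\|_2^2,\qquad R(W)=\tfrac12\langle W,MW\rangle+g(W).$$

The problem is to minimize

$$J(W,H)=\frac12\sum_{i=1}^n\big(1-\exp(-e_i(W,H))\big)+R(W).\tag{1}$$

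Throughout, $g$ takes values in $[0,+\infty]$, is convex and semialgebraic, and is continuous on its nonempty closed domain. Up to a sign and an additive constant, model (8) of [1] is the case

$$g(W)=\beta\|W\|_{2,1}+\iota_{\mathbb R_+^{d\times K}}(W).\tag{2}$$

Let $q(W,H,\mathbf a)=\frac12\sum_i a_ie_i(W,H)$. With $\mathbf a=\exp(-\mathbf e(W,H))$ taken componentwise,

$$\partial J(W,H)=\nabla_{(W,H)}q(W,H,\mathbf a)+\partial R(W)\times\{0\}.$$

A point is *critical* if this set contains zero.

### B. The Iterative Method

Choose $W^0\in\operatorname{dom}g$ and any $H^0$, and set $\mathbf a^0=\exp(-\mathbf e(W^0,H^0))$. Write

$$X^k=\operatorname{Diag}(\sqrt{\mathbf a^k})\tilde X,\qquad L_k=\|X^k\|_2^2\|H^k\|_2^2+\|M\|_2 .$$

With $\hat W^0=W^0$ and $\hat W^k=W^k+\omega_k(W^k-W^{k-1})$, the updates are

$$W^{k+1}=\operatorname*{argmin}_W\ \langle\nabla_Wq(\hat W^k,H^k,\mathbf a^k)+M\hat W^k,W\rangle+\frac{L_k}{2}\|W-\hat W^k\|_F^2+g(W),\tag{3a}$$

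$$H^{k+1}=(X^kW^{k+1})^\dagger X^k,\tag{3b}$$

$$\mathbf a^{k+1}=\exp(-\mathbf e(W^{k+1},H^{k+1})).\tag{3c}$$

Fix $\delta\in[0,1)$. A *run* is a sequence generated by (3) with

$$L_k>0\quad(k\ge0),\qquad 0\le\omega_k\le\delta\sqrt{L_{k-1}/L_k}\quad(k\ge1).\tag{4}$$

The first condition says that the step size $1/L_k$ is defined, and it is automatic if $M\ne0$. Algorithm 2 of [1] is the case (2) with $\mathbf y^k=-\mathbf a^k$. Its restart recomputes a step with $\omega_k=0$, which (4) permits.

## IV. Convergence Analysis

*Theorem 1 (Whole Weight Sequence Convergence):* *On every run, $\{\mathbf y^k\}$ converges. Equivalently, each error $e_i(W^k,H^k)$ has a limit in $[0,+\infty]$.*

*Moreover, for all $B,\eta>0$ there is a number $m_0$, depending only on $B,\eta,\delta$ and the model, with the following property. If a run has $J(W^0,H^0)\le B$, and indices $l_0<\dots<l_m$ satisfy $\|\mathbf y^{l_j}-\mathbf y^{l_{j-1}}\|_2\ge\eta$ for $j=1,\dots,m$, then $m\le m_0$.*

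The proof has three parts. Let $\gamma_k$ be the stationarity residual in $W$, defined in Appendix A. Although $\gamma_k$ need not be small, the sum $\sum_k\gamma_k\|W^{k+1}-W^k\|_F$ is controlled by the decrease of an energy.

Next, regard an iterate as nearly stationary relative to a matrix $C$ if $\gamma_k\|W^{k+1}-C\|_F$ is small. Ax's theorem implies that the weights of such late iterates form at most $N$ small clusters, with $N$ independent of $C$.

Finally, if the weights moved appreciably at negligible energy cost, a nested choice of time intervals would produce one matrix $C$ with $N+1$ clusters.

*Theorem 2 (Convergence Without Nondegeneracy):* *If $\{(W^k,H^k)\}$ has a finite limit point $(\bar W,\bar H)$ on a run, then $(\bar W,\bar H)$ is critical, and the whole sequence has finite length and converges to it.*

This is [1, Theorem 2] with the rank condition deleted. That condition is described in [1] as indispensable, because the limiting $H$-subproblem would otherwise have many solutions. Theorem 2 shows that the minimum-norm choice in (3b) is enough.

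*Theorem 3 (The $\ell_{2,1}$ Penalty):* *Let $g$ be given by (2) with $\beta>0$. Then every critical point has $W=0$. On every run, $\sum_k\|W^{k+1}-W^k\|_F<\infty$, the pair $(W^k,\mathbf y^k)$ converges, and exactly one of the following holds:*

1) *$(W^k,H^k)=(0,0)$ for all large $k$;*
2) *$\sum_k(1+\|H^k\|_2^2)^{-1}<\infty$, and hence $\|H^k\|_2\to\infty$.*

*The second alternative holds whenever $J(W^0,H^0)<J(0,0)$.*

Thus, for $\beta>0$, no run satisfies the hypothesis of [1, Theorem 2], and an argument based on a finite limit point reaches only the collapsed runs. Theorem 1 covers all runs. In particular, for any error threshold different from the $n$ limiting errors, the set of samples flagged as outliers is eventually constant.

## V. An Example With a Divergent Reconstruction

The next example shows that zero limiting weights occur. It also shows that Theorem 1 cannot be strengthened to convergence of the reconstruction $XW^kH^k$.

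*Proposition 1:* *Let $n=d=2$, $K=1$, $\tilde X=I$ and $\omega_k=0$. Let $g$ be given by (2) with $\beta>0$, and suppose $\|M\|_2\le\beta/4$. If $\tau>0$ is small enough, the run from $W^0=(\tau,1)^\top$, $H^0=(1/\tau,0)$ satisfies $\mathbf a^k\to(1,0)$ and $\|W^kH^k\|_F\to\infty$.*

*Proof:* Write $W^k=(w_1,w_2)^\top$ and $r=w_2/w_1$. We show by induction that

$$0<w_1\le\tau,\qquad 0\le1-w_2\le3(\tau-w_1),\qquad H^k=\frac{(1,\ br)}{w_1(1+br^2)}\ \text{ with } 0\le b\le r^{-4}.\tag{5}$$

This holds for $k=0$ with $b=0$. For $\tau\le1/6$, (5) gives $r\ge1/(2\tau)$ and $r\le1/w_1\le2r$. As $r\to\infty$, uniformly under (5),

$$e_1=\frac{b^2r^2(1+r^2)}{(1+br^2)^2}=O(r^{-4}),\qquad e_2=\frac{1+r^2}{(1+br^2)^2}=(1+o(1))r^2.$$

Hence $a_1^k=1-o(1)$, $a_2^k\le\exp(-r^2/2)$ and $L_k=(1+o(1))w_1^{-2}$. The $i$th entry of $\nabla_Wq$ has modulus at most $a_i^k\sqrt{e_i}\,\|H^k\|_2=o(1)$.

Step (3a) therefore subtracts $(\beta+(MW^k)_i+o(1))/L_k$ from $w_i$. For small $\tau$, this number lies between $\beta w_1^2/2$ and $3\beta w_1^2/2$, and both entries stay positive. The new ratio is $(1+o(1))r$. Step (3b) gives the form in (5) with new parameter $b=a_2^k/a_1^k\le2\exp(-r^2/2)$.

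So (5) persists. Since $w_1$ decreases by at least $\beta w_1^2/2$ at each step, $w_1\to0$ and $r\to\infty$. Thus $e_1\to0$ and $e_2\to\infty$. ∎

## VI. Conclusion

For a fixed bandwidth, the weights of GLoRSS converge on every well-defined run, even when the coefficients and the reconstruction diverge. For the $\ell_{2,1}$ penalty with $\beta>0$, Theorems 1 and 3 decide the convergence of each of the three blocks. The bound $m_0$ is not explicit, and no rate is claimed. Like the theorems of [1], our results do not cover the adaptive bandwidth rule used in the experiments of that paper.

## Appendix A: Basic Estimates

For $a,b\in(0,1]$, let $D(a,b)=a\ln(a/b)-a+b$. For vectors, $D$ denotes the sum over components. We have

$$(a-b)^2\le2D(a,b),\qquad (a-b)^2\ln(1/b)\le3D(a,b).\tag{6}$$

Indeed, put $m=\max(a,b)$. Taylor's formula for $x\ln x$ gives $(a-b)^2\le2mD$. This proves the first bound, and also $(a-b)^2\ln(1/m)\le D$. If $a>b$, concavity gives $D=\int_b^a\ln(x/b)\,dx\ge\frac12(a-b)\ln(a/b)$. So $(a-b)^2\ln(m/b)\le2D$ in all cases, and adding proves the second bound.

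Put $\Delta_k=W^{k+1}-W^k$ and define the self-adjoint operator

$$\mathcal P_kV=L_kV-(X^k)^\top X^kVH^k(H^k)^\top-MV.$$

It satisfies $0\preceq\mathcal P_k\preceq L_kI$. Write $\|V\|_k^2=\langle V,\mathcal P_kV\rangle$ and

$$u_k=\|X^kW^{k+1}(H^k-H^{k+1})\|_F,\qquad v_k=\|W^{k+1}-\hat W^k\|_k.$$

The energy is $E_0=J(W^0,H^0)$ and, for $k\ge1$,

$$E_k=J(W^k,H^k)+\tfrac{\delta^2}{2}L_{k-1}\|\Delta_{k-1}\|_F^2.$$

The first lemma refines the usual descent estimate [1], [5].

*Lemma 1:* *For $k\ge0$,*

$$2(E_k-E_{k+1})\ge(1-\delta^2)L_k\|\Delta_k\|_F^2+u_k^2+v_k^2+D(\mathbf a^k,\mathbf a^{k+1}).\tag{7}$$

*Proof:* Let $Q_k(W)=q(W,H^k,\mathbf a^k)+R(W)$. Since $Q_k-g$ is quadratic, (3a) minimizes the $L_k$-strongly convex function $Q_k(W)+\frac12\|W-\hat W^k\|_k^2$. Comparing with $W^k$ gives

$$Q_k(W^{k+1})+\tfrac12v_k^2+\tfrac{L_k}2\|\Delta_k\|_F^2\le Q_k(W^k)+\tfrac{L_k}2\|W^k-\hat W^k\|_F^2.$$

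By (4), the last term is at most $E_k-J(W^k,H^k)$. By Pythagoras' theorem, (3b) lowers $q$ by $u_k^2/2$.

Write $e_i^k=e_i(W^k,H^k)=-\ln a_i^k$. Then $a_i^k-a_i^{k+1}=a_i^k(e_i^{k+1}-e_i^k)-D(a_i^k,a_i^{k+1})$, so

$$J(W^{k+1},H^{k+1})-J(W^k,H^k)=Q_k(W^{k+1})-Q_k(W^k)-\tfrac12u_k^2-\tfrac12D(\mathbf a^k,\mathbf a^{k+1}).$$

Combining the two displays proves (7). ∎

Hence $E_k$ decreases to a limit $E_\infty\ge0$. For $k\ge1$, define

$$F_k=\nabla_Wq(W^k,H^k,\mathbf a^{k-1}),\qquad G_k=-\nabla_Wq(W^{k+1},H^k,\mathbf a^k)-\mathcal P_k(W^{k+1}-\hat W^k),$$

and put $\gamma_k=\|F_k+G_k\|_F$ and $\rho_k=E_{k-1}-E_{k+1}$. The optimality conditions of (3a) and (3b) give

$$G_k\in\partial R(W^{k+1}),\qquad\nabla_Hq(W^k,H^k,\mathbf a^{k-1})=0.\tag{8}$$

*Lemma 2:* *There is a constant $c_1$, depending only on $\tilde X$ and $\delta$, such that for $k\ge1$,*

$$\|\Delta_k\|_F\le c_1\sqrt{\rho_k/L_k},\qquad\|F_k\|_F\le c_1\sqrt{L_k},\qquad\gamma_k\le c_1\sqrt{L_k\rho_k}.\tag{9}$$

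*Proof:* The first bound follows from (7). Comparing $H^k$ with $H=0$ in the least-squares problem gives

$$\sum_ia_i^{k-1}e_i^k\le\sum_ia_i^{k-1}\|\tilde{\mathbf p}_i\|_2^2\le\|\tilde X\|_F^2.\tag{10}$$

So some nonzero row satisfies $e_i^k\le\|\tilde{\mathbf p}_i\|_2^2$. Therefore

$$\|X^k\|_2^2\ge c_0^2:=\min_{\tilde{\mathbf p}_i\ne0}\|\tilde{\mathbf p}_i\|_2^2\exp(-\|\tilde{\mathbf p}_i\|_2^2),\qquad \|H^k\|_2\le\sqrt{L_k}/c_0.\tag{11}$$

Since $\nabla_Wq=\tilde X^\top\operatorname{Diag}(\mathbf a)\tilde X(WH-I)H^\top$, the second bound follows from (10) and (11). Finally,

$$\begin{aligned}F_k+G_k={}&\tilde X^\top\operatorname{Diag}(\mathbf a^{k-1}-\mathbf a^k)\tilde X(W^kH^k-I)(H^k)^\top\\&-(X^k)^\top X^k\Delta_kH^k(H^k)^\top-\mathcal P_k(\Delta_k-\omega_k\Delta_{k-1}).\end{aligned}$$

By (4) and the second inequality in (6),

$$\gamma_k\le\|\tilde X\|_2\|H^k\|_2\sqrt{3D(\mathbf a^{k-1},\mathbf a^k)}+2L_k\|\Delta_k\|_F+\sqrt{L_kL_{k-1}}\,\|\Delta_{k-1}\|_F.$$

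Now apply (7) and (11). ∎

## Appendix B: Finiteness of Nearly Stationary Weights

### A. Results Used

We use four known facts.

**(F1)** [14], [15] First-order definitions preserve semialgebraicity, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has one-sided limits in $[-\infty,+\infty]$. The domain of a semialgebraic function splits into finitely many semialgebraic $C^2$ cells on which the function is $C^2$. Projections do not increase dimension, and a semialgebraic subset of $\mathbb R^{m+1}$ of dimension at most $m$ lies in the zero set of a nonzero polynomial.

**(F2)** (Puiseux's theorem with a parameter [16].) Let $u(s,t)$ be semialgebraic on $I\times(0,1)$, where $I$ is an open interval. After shrinking $I$, and for small $t$, either $u\equiv0$ or $u=t^{l/p}U(s,t^{1/p})$. Here $l$ and $p\ge1$ are integers, and $U$ is analytic and nowhere zero near $I\times\{0\}$.

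Consequently, at each fixed $s\in I$, we have $|\partial_su|=O(|u|)$ as $t\downarrow0$. If $u(\cdot,t)$ has a finite pointwise limit $u_0$, then also $\partial_su\to u_0'$.

**(F3)** [14], [17] In a family of sets defined by one first-order formula involving polynomials and $\exp$, the number of connected components is uniformly bounded. Every infinite set defined in this way contains a nonconstant analytic arc.

**(F4)** (Ax [12].) Let $x_1,\dots,x_m$, with $m\ge1$, be real power series in one variable that have zero constant terms and are linearly independent over $\mathbb Q$. Then $\mathbb R(x_1,\dots,x_m,\exp x_1,\dots,\exp x_m)$ has transcendence degree at least $m+1$ over $\mathbb R$.

### B. The Finiteness Lemma

Fix $B>0$. For $C\in\mathbb R^{d\times K}$ and $t>0$, a *$(C,t)$-certificate* is a tuple $(W,H,V,G,\mathbf a)$ with $\mathbf a\in(0,1]^n$ such that, for $F=\nabla_Wq(W,H,\mathbf a)$,

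$$\begin{gathered}\nabla_Hq(W,H,\mathbf a)=0,\qquad G\in\partial R(V),\qquad R(V)\le B,\\ \|F\|_F\|V-W\|_F\le t,\qquad\|F+G\|_F\|V-C\|_F\le t.\end{gathered}\tag{12}$$

These conditions are semialgebraic in all variables. Let $\mathcal A(C,t)$ be the set of vectors $\mathbf a$ occurring in a $(C,t)$-certificate that also satisfies

$$D\big(\mathbf a,\exp(-\mathbf e(W,H))\big)\le t.\tag{13}$$

*Lemma 3:* *There is an integer $N\ge1$ with the following property. For every $h>0$ there is $t>0$ such that, for every $C$, the set $\mathcal A(C,t)$ contains no $N+1$ points at mutual distances at least $h$.*

*Proof:*

*Step 1: Reduction to one semialgebraic limit set.* For a nonempty $\mathcal I\subseteq\{1,\dots,n\}$, let $\Gamma(C,t)$ be the set of pairs $(\mathbf e_{\mathcal I}(W,H),\mathbf a_{\mathcal I})$ arising from $(C,t)$-certificates with

$$a_ie_i(W,H)\le t\qquad(i\notin\mathcal I).\tag{14}$$

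Condition (13) is not imposed, so this family is semialgebraic. Let $\mathcal G=\{(\mathbf e,\exp(-\mathbf e)):\mathbf e\in\mathbb R^{\mathcal I}\}$. By (F3), the sets

$$\{z\in\mathcal G:\ \|z\|_2\le r,\ \operatorname{dist}(z,\Gamma(C,t))<t\}\tag{15}$$

have at most $N_{\mathcal I}$ connected components, with $N_{\mathcal I}$ independent of $C,t,r$. Put $N=1+\sum_{\mathcal I}N_{\mathcal I}$.

Suppose the lemma fails for some $h$. By compactness of $[0,1]^n$, there are $C_\nu$ and $t_\nu\to0$, and $N+1$ sequences of points of $\mathcal A(C_\nu,t_\nu)$ with distinct limits. At most one limit is zero. Hence some nonempty $\mathcal I$ is the support of $P>N_{\mathcal I}$ of the limits.

Consider one such limit $\bar{\mathbf a}$ and the certificates along its sequence. For $i\in\mathcal I$, (6) and (13) give $e_i\to-\ln\bar a_i$. For $i\notin\mathcal I$, the definition of $D$ gives

$$0\le a_ie_i\le t_\nu+a_i-a_i\ln a_i\to0.$$

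We obtain distinct points $z_1,\dots,z_P\in\mathcal G$ such that, for each $t>0$, some $C$ satisfies $\operatorname{dist}(z_j,\Gamma(C,t))<t$ for all $j$.

By (F1), choose such a $C=C(t)$ semialgebraically. Put $\Gamma_t=\Gamma(C(t),t)$ and

$$\Lambda=\{z:\ \lim_{t\downarrow0}\operatorname{dist}(z,\Gamma_t)=0\}.$$

This set is semialgebraic and contains $z_1,\dots,z_P$.

*Step 2: A differential identity on $\Lambda$.* For $z\in\Lambda$ and $t\in(0,1)$, choose semialgebraically a $(C(t),t)$-certificate that satisfies (14) and whose pair $(\mathbf e_{\mathcal I},\mathbf a_{\mathcal I})$ is within $\operatorname{dist}(z,\Gamma_t)+t$ of $z$. Define the semialgebraic function

$$\psi(z)=\lim_{t\downarrow0}R(V(z,t))\in[0,B].$$

We claim that every semialgebraic arc $z(s)=(\bar{\mathbf e}(s),\bar{\mathbf a}(s))$ in $\Lambda$ has a subinterval on which

$$\frac12\sum_{i\in\mathcal I}\bar a_i\,\bar e_i'+(\psi\circ z)'=0.\tag{16}$$

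Along the arc, the chosen certificates are semialgebraic functions of $(s,t)$. Apply (F2) to $R(V)$, to each $e_i$, and to the entries of $W$, $H$, $V$, $W-V$ and $V-C(t)$. Fix $s$ in a common subinterval.

Since $G\in\partial R(V)$, the differentiable function $s'\mapsto R(V(s',t))-\langle G(s,t),V(s',t)\rangle$ is minimized at $s'=s$. Thus $\partial_sR(V)=\langle G,\partial_sV\rangle$. Since $\nabla_Hq=0$, the chain rule gives $\frac12\sum_{i=1}^na_i\partial_se_i=\langle F,\partial_sW\rangle$. As $C(t)$ does not depend on $s$,

$$\begin{aligned}\frac12\sum_{i\in\mathcal I}a_i\partial_se_i+\partial_sR(V)={}&\langle F,\partial_s(W-V)\rangle+\langle F+G,\partial_s(V-C(t))\rangle\\&-\frac12\sum_{i\notin\mathcal I}a_i\partial_se_i.\end{aligned}$$

By the bound $|\partial_su|=O(|u|)$, together with (12) and (14), the right side is $O(t)$. By (F2), the left side tends to the left side of (16). This proves the claim.

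*Step 3: The set $\Lambda\cap\mathcal G$ is finite.* Otherwise, by (F3), it contains a nonconstant analytic arc $(\mathbf e(s),\exp(-\mathbf e(s)))$, defined near $s=0$.

The functions $e_i(s)-e_i(0)$ generate a free abelian group. Let $x_1(s),\dots,x_m(s)$ be a basis. Then $m\ge1$, and the $x_l$ vanish at $0$ and are linearly independent over $\mathbb Q$. We have $\mathbf e(s)=\mathbf e(0)+T\mathbf x(s)$ for an integer matrix $T$. This matrix has rank $m$, because the $x_l$ are in turn integer combinations of the $e_i-e_i(0)$.

On $\mathbb R^m\times(0,\infty)^m$, define the smooth semialgebraic map $\Phi(\mathbf x,\mathbf w)=(\mathbf e,\mathbf a)$ by

$$\mathbf e=\mathbf e(0)+T\mathbf x,\qquad a_i=\exp(-e_i(0))\prod_{l=1}^mw_l^{T_{il}}.$$

Then

$$\Omega:=\Phi^*\Big(\sum_{i\in\mathcal I}da_i\wedge de_i\Big)=\sum_{l,l'}\big(T^\top\operatorname{Diag}(\mathbf a)T\big)_{ll'}\frac{dw_l}{w_l}\wedge dx_{l'}.$$

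The matrix $T^\top\operatorname{Diag}(\mathbf a)T$ is positive definite, so $\Omega$ is nondegenerate.

Split $\Phi^{-1}(\Lambda)$ into $C^2$ cells on which $\psi\circ\Phi$ is $C^2$. On each cell, the one-form

$$\tfrac12\Phi^*\Big(\sum_{i\in\mathcal I}a_i\,de_i\Big)+d(\psi\circ\Phi)$$

vanishes. Otherwise it would be nowhere zero along a short semialgebraic arc in the cell, and the image of that arc under $\Phi$ would contradict (16).

Taking the exterior derivative shows that $\Omega$ vanishes on the tangent spaces of each cell. A nondegenerate two-form on a space of dimension $2m$ cannot vanish on a subspace of dimension greater than $m$. Hence $\dim\Phi^{-1}(\Lambda)\le m$.

The arc $(\mathbf x(s),\exp(-\mathbf x(s)))$ lies in $\Phi^{-1}(\Lambda)$. By (F1), any $m+1$ of its coordinate functions are algebraically dependent over $\mathbb R$. This contradicts (F4), applied to $-x_1,\dots,-x_m$.

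*Step 4: Counting components.* Surround the finitely many points of $\Lambda\cap\mathcal G$ by disjoint open balls, one for each point, and take $r\ge\max_j\|z_j\|_2$.

For small $t$, the set (15) with $C=C(t)$ lies in the union of these balls. If not, compactness would give a point $z\in\mathcal G$ outside the balls with $\liminf_{t\downarrow0}\operatorname{dist}(z,\Gamma_t)=0$. The limit exists by (F1), so $z\in\Lambda$, which is impossible.

The set (15) also contains $z_1,\dots,z_P$, which lie in different balls. It therefore has at least $P>N_{\mathcal I}$ components, a contradiction. ∎

## Appendix C: Proofs of the Theorems

### A. Proof of Theorem 1

Fix $B$ and $\eta$. Take $N$ from Lemma 3, put $h=8^{-N}\eta$, and take the corresponding $t$. Choose $\varepsilon>0$ such that

$$4\varepsilon\le h^2,\qquad\max\{2\varepsilon,\ c_1^2\sqrt\varepsilon,\ 2c_1^2\varepsilon\}\le t.$$

We claim that, on a run with $E_0\le B$ and for $p<p'$,

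$$\|\mathbf a^{p'}-\mathbf a^p\|_2\ge\eta\quad\Longrightarrow\quad E_p-E_{p'+2}>\varepsilon.\tag{17}$$

Suppose that (17) fails, and let $\mathcal K_0=\{p+1,\dots,p'+1\}$. Then $\rho_k\le\varepsilon$ on $\mathcal K_0$ and $\sum_{k\in\mathcal K_0}\rho_k\le2\varepsilon$. By (6), (7) and (9), each $k\in\mathcal K_0$ satisfies

$$\|\mathbf a^k-\mathbf a^{k-1}\|_2\le h,\qquad D(\mathbf a^{k-1},\mathbf a^k)\le t,\qquad\|F_k\|_F\|\Delta_k\|_F\le t.\tag{18}$$

Also by (9),

$$\sum_{k\in\mathcal K_0}\gamma_k\|\Delta_k\|_F\le t.\tag{19}$$

We construct integer intervals $\mathcal K_0\supseteq\dots\supseteq\mathcal K_N$ such that $\{\mathbf a^{k-1}:k\in\mathcal K_j\}$ has diameter at least $\lambda_j=8^{-j}\eta$. Given $\mathcal K_j$, let $k_j$ minimize $\gamma_k$ on $\mathcal K_j$.

If $j<N$, pick $l\in\mathcal K_j$ with $\|\mathbf a^{l-1}-\mathbf a^{k_j-1}\|_2\ge\lambda_j/2$. Move from $l$ toward $k_j$ one index at a time, and stop at the first $k$ with $\|\mathbf a^{k-1}-\mathbf a^{l-1}\|_2\ge\lambda_j/8$. Let $\mathcal K_{j+1}$ be the set of visited indices. It has the required diameter.

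Each move changes the weights by at most $h\le\lambda_j/8$. All visited weights are therefore within $\lambda_j/4$ of $\mathbf a^{l-1}$, and so at distance at least $\lambda_j/4\ge h$ from $\mathbf a^{k_j-1}$. Consequently, the $N+1$ vectors $\mathbf a^{k_0-1},\dots,\mathbf a^{k_N-1}$ are at mutual distances at least $h$.

Now take $C=W^{k_N+1}$. Since $k_j$ and $k_N$ both lie in $\mathcal K_j$, the choice of $k_j$ and (19) give

$$\gamma_{k_j}\|W^{k_j+1}-C\|_F\le\gamma_{k_j}\sum_{k\in\mathcal K_j}\|\Delta_k\|_F\le\sum_{k\in\mathcal K_j}\gamma_k\|\Delta_k\|_F\le t.$$

Moreover, $R(W^{k+1})\le E_0\le B$. Together with (8) and (18), this shows that for each $k=k_j$ the tuple $(W^k,H^k,W^{k+1},G_k,\mathbf a^{k-1})$ is a $(C,t)$-certificate satisfying (13). All $N+1$ vectors thus belong to $\mathcal A(C,t)$, contrary to Lemma 3. This proves (17).

For indices $l_0<\dots<l_m$ as in the theorem, sum (17) over consecutive pairs. Each decrement $E_k-E_{k+1}$ is counted at most three times, so $m\le m_0:=3B/\varepsilon$. Such a bound holds for every $\eta>0$, so $\{\mathbf a^k\}$ is a Cauchy sequence. ∎

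### B. Proof of Theorem 2

Write $Z=(W,H)$ and $\bar Z=(\bar W,\bar H)$. By Theorem 1, $\mathbf a^k\to\exp(-\mathbf e(\bar Z))$, which has positive entries. Hence $\|(X^k)^\dagger\|_2\le c$, and $\|X^k-X^{k-1}\|_2\le c\sqrt{\rho_k}$ by (6) and (7). Here and below, $c$ denotes positive constants independent of $k$. We consider large $k$ with $\|Z^k-\bar Z\|_F\le1$.

Put $A=X^{k-1}W^k$ and $A'=X^kW^{k+1}$. The range of $A$ lies in that of $X^{k-1}$, so $A^\dagger=H^k(X^{k-1})^\dagger$. Thus

$$\|A^\dagger\|_2\le c\|H^k\|_2\le c.$$

Clearly $L_k$ is bounded above. It is also bounded away from zero. This is immediate if $M\ne0$. If $M=0$, then $H^k\ne0$ by (4), so $1\le\|A\|_2\|A^\dagger\|_2\le c\|H^k\|_2$, and (11) applies. Now (9) yields

$$\|\Delta_k\|_F+\gamma_k+\|A'-A\|_2\le c\sqrt{\rho_k}.$$

Suppose $\operatorname{rank}A'>\operatorname{rank}A$. Take a unit vector $\mathbf v$ in the range of $A'$ with $\mathbf v^\top A=0$. Then $\mathbf v^\top A'H^{k+1}=\mathbf v^\top X^k$ has norm at least $1/\|(X^k)^\dagger\|_2$. On the other hand,

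$$\|\mathbf v^\top A'H^{k+1}\|_2\le u_k+\|\mathbf v^\top(A'-A)H^k\|_2\le c\sqrt{\rho_k}.$$

This is impossible for large $k$, since $\rho_k\to0$. So the rank does not increase. Singular values are $1$-Lipschitz, and it follows that $\|A'^\dagger\|_2\le c$.

Wedin's bound [18],

$$\|A'^\dagger-A^\dagger\|_2\le3\max\{\|A^\dagger\|_2,\|A'^\dagger\|_2\}^2\|A'-A\|_2,$$

now gives $\|H^{k+1}-H^k\|_F\le c\sqrt{\rho_k}$. Using (8), the bound $\|\mathbf a^{k+1}-\mathbf a^{k-1}\|_2\le c\sqrt{\rho_k}$ and the local Lipschitz continuity of $\nabla q$, we obtain

$$\|Z^{k+1}-Z^k\|_F+\operatorname{dist}(0,\partial J(Z^{k+1}))\le c\sqrt{\rho_k}.\tag{20}$$

Passing to a subsequence that tends to $\bar Z$ shows that $\bar Z$ is critical. Also $E_\infty=J(\bar Z)$, because $E_k-J(Z^k)\to0$ by (7).

The remainder is the standard KL argument [5], [6]. The function $J$ is subanalytic and continuous on its closed domain. By [19, Theorem 3.1], there is $\theta\in[1/2,1)$ such that

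$$|J(Z)-J(\bar Z)|^\theta\le c\operatorname{dist}(0,\partial J(Z))$$

near $\bar Z$. By (7), $E_{k-1}-E_\infty\le|J(Z^{k+1})-J(\bar Z)|+c\rho_k$. Hence there is $r\in(0,1]$ such that $(E_{k-1}-E_\infty)^\theta\le c\sqrt{\rho_k}$ for all large $k$ with $\|Z^k-\bar Z\|_F\le r$.

Put $\phi_k=(E_k-E_\infty)^{1-\theta}$. For these $k$, concavity gives $\sqrt{\rho_k}\le c(\phi_{k-1}-\phi_{k+1})$. By (20), there is a constant $c_2$ with

$$\|Z^{k+1}-Z^k\|_F\le c_2(\phi_{k-1}-\phi_{k+1}).$$

Choose a large $p$ with $\|Z^p-\bar Z\|_F+2c_2\phi_{p-1}<r$. By induction and telescoping, all later iterates stay within $r$ of $\bar Z$, and their total length is at most $2c_2\phi_{p-1}$. The sequence therefore converges, and its limit is $\bar Z$. ∎

### C. Proof of Theorem 3

If $G\in\partial R(V)$, convexity and $R(0)=0$ give

$$\langle G,V\rangle\ge R(V)\ge\beta\|V\|_F.\tag{21}$$

At a critical point, $-\nabla_Wq\in\partial R(W)$ and $\langle\nabla_Wq,W\rangle=\langle\nabla_Hq,H\rangle=0$. Hence $W=0$ by (21).

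Let $k\ge1$ and suppose $V=W^{k+1}\ne0$. The columns of $X^kVH^{k+1}-X^k$ are orthogonal to the range of $X^kV$. By (8), (21) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\beta\|V\|_F&\le-\langle X^kV(H^k-H^{k+1}),X^kVH^k\rangle-\langle\mathcal P_k(V-\hat W^k),V\rangle\\&\le\sqrt{u_k^2+v_k^2}\,\sqrt{\|X^kVH^k\|_F^2+\|V\|_k^2}\\&\le\sqrt{u_k^2+v_k^2}\,\sqrt{L_k}\,\|V\|_F.\end{aligned}$$

Thus $u_k^2+v_k^2\ge\beta^2/L_k$, and (7) gives

$$E_k-E_{k+1}\ge\frac{1-\delta^2}{2}L_k\|\Delta_k\|_F^2+\frac{\beta^2}{2L_k}\ge\beta\sqrt{1-\delta^2}\,\|\Delta_k\|_F.\tag{22}$$

If $W^k=0$ and $W^{k+1}\ne0$, then $H^k=0$ and $L_k=\|M\|_2>0$. By (22), the energy drops by at least $\beta^2/(2\|M\|_2)$, so this happens only finitely often. Hence $W^k$ is either eventually zero or eventually nonzero.

In the first case, alternative 1) holds by (3b). In the second case, summing (22) gives $\sum_k\|\Delta_k\|_F<\infty$ and $\sum_kL_k^{-1}<\infty$. Since $L_k\le\|\tilde X\|_2^2\|H^k\|_2^2+\|M\|_2$, alternative 2) holds. In both cases $W^k$ has finite length, and $\mathbf y^k$ converges by Theorem 1.

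Finally, $J(W^k,H^k)\le E_0$ excludes alternative 1) when $E_0<J(0,0)$. ∎
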